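# Gain margins of continuous-time direct adaptive optimal control: guaranteed for linear plants, absent for nonlinear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Policy Iteration algorithm of Vrabie and Lewis needs no model of the internal dynamics of the plant, but it uses the input-to-state dynamics. We study how far this requirement can be relaxed when the true input gain differs from the assumed one by a constant factor $I+\Delta$. For controllable linear plants with positive definite quadratic cost, the algorithm has a locally exponentially stable equilibrium on every plant if and only if $I+\Delta+\Delta^T>0$ and the numerical radius of $\Delta$ is at most $1/2$. If $\|\Delta\|\le1/15$, it converges from every stabilizing gain, whatever the number of states and inputs. For nonlinear plants there is no such margin. For every $\Delta\ne0$ we construct a second-order polynomial plant on which the algorithm has a cycle of three stabilizing policies. Their costs are quadratic, so a three-neuron Critic represents them exactly. We also give one smooth third-order plant on which every nonzero scalar error in $(-1/2,1)$, with a suitable linear initial policy, produces policies whose slopes obey no exponential bound.

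**Keywords:** Direct adaptive optimal control; Policy iteration; Gain margin; Numerical range

## 1. Introduction

A controller that learns from measured performance must still know something about what its actuators do. Such knowledge is never exact, since actuators wear and loads change. For a fixed controller, the tolerable error is expressed by the gain margin. A learning controller has a second margin, namely the error under which the learning process still settles.

The first margin is well understood. Optimal state feedback has gain margins that do not depend on the plant, both for linear systems (Kalman, 1964; Safonov & Athans, 1977) and for nonlinear systems (Glad, 1984). Doyle (1978) showed that this guarantee is lost when a state estimator is included.

Here we study the second margin for Policy Iteration (PI). With an exact model, PI was analyzed by Kleinman (1968) for linear plants and by Beard, Saridis, and Wen (1997) for nonlinear plants. Vrabie and Lewis (2009) removed the drift $f$ from the algorithm by evaluating each policy from measured cost integrals. Their policy update still contains the input function $g$, which they regard as the easier part of the model to obtain. Later algorithms dispense with $g$, at the price of injecting exploration signals (Jiang & Jiang, 2012; Lee, Park, & Choi, 2015). This leaves open whether an approximate $g$ suffices for the original method.

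The closest results concern input-to-state stability. Pang, Bian, and Jiang (2022) proved that Kleinman's iteration enters a neighborhood of the optimum if its errors stay below a threshold that depends on the plant and on the initial gain. Song, Wu, and Iannelli (2024) obtained local bounds for PI with estimated system matrices, and Cui, Jiang, and Sontag (2024) treated perturbed gradient flows. For persistent errors, these results bound the distance to the optimum and leave open whether adaptation ever stops. In a numerical setting, Hall, Smears, Süli, and Wells (2026) found that mismatched quadrature rules can prevent convergence of PI.

We prove convergence under a persistent gain error, with thresholds that are the same for all linear plants. The local threshold is exact. We then show that no positive threshold is valid for all nonlinear plants, although the margin for closed-loop stability does carry over. To our knowledge, neither the linear convergence margins nor their failure for nonlinear plants were known.

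Section 2 formulates the algorithm with an inexact input model. Section 3 gives the margins for linear plants, and Section 4 gives the nonlinear counterexamples. Section 5 draws the consequences for the neural network implementation, and Section 6 works out two single-input examples.

## 2. Background in policy iteration with an inexact input model

Consider the plant and cost
$$\dot x=f(x)+g(x)u,\qquad V^\mu(x(0))=\int_0^\infty\big(Q(x)+|\mu(x)|^2\big)\,dt,\tag{1}$$
with $x\in\mathbb R^n$, $u=\mu(x)\in\mathbb R^m$, $f(0)=0$ and $Q$ positive definite. A general control weight $R$ is reduced to the identity by using $R^{1/2}u$ as the input. A policy is *admissible* if it is continuous, vanishes at the origin, is stabilizing and has finite cost. We write $j=\sqrt{-1}$, and $\|\cdot\|$ is the spectral norm.

Let $\hat g$ be the designer's model of $g$. Starting from an admissible $\mu^{(0)}$, the algorithm alternates between

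1. (policy evaluation) finding $V^{(i)}$, with $V^{(i)}(0)=0$, from
$$V^{(i)}(x(t))=\int_t^{t+T}\big(Q+|\mu^{(i)}|^2\big)\,ds+V^{(i)}(x(t+T));\tag{2}$$
2. (policy update) setting
$$\mu^{(i+1)}=-\tfrac12\hat g^T\nabla V^{(i)}.\tag{3}$$

Since (2) uses measured trajectories, $V^{(i)}$ is the true cost of $\mu^{(i)}$. The model enters only in (3). We assume that
$$g=\hat gG,\qquad G=I+\Delta,\tag{4}$$
where $\Delta$ is a constant real $m\times m$ matrix. The next lemma explains this choice of error model.

**Lemma 1 (Closed-loop stability).**

i. *If (4) holds with $\|\Delta\|\le1$ and $V^{(i)}$ is $C^1$, then $\dot V^{(i)}\le-Q$ along the closed loop with policy $\mu^{(i+1)}$.*

ii. *Let $g,\hat g$ be constant matrices that do not satisfy (4) for any $\|\Delta\|\le1$, and let $Q=|x|^2$. Then there is a linear drift for which one update, started at the optimal policy, destabilizes the plant.*

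Part (i) is the classical gain margin computation. All lemmas are proved in the Appendix.

## 3. Gain margins for linear plants

By a *linear plant* we mean $f=Ax$, $\hat g=B$ and state cost $x^TQx$, where $(A,B)$ is controllable, $Q>0$, and $n$ is arbitrary. With $\mu^{(i)}=-K_ix$ and $V^{(i)}=x^TP_ix$, the algorithm is
$$(A-BGK_i)^TP_i+P_i(A-BGK_i)+Q+K_i^TK_i=0,\qquad K_{i+1}=B^TP_i.\tag{5}$$
Its equilibria are the positive definite solutions of
$$A^TP+PA+Q-PB\Sigma B^TP=0,\qquad \Sigma=I+\Delta+\Delta^T.\tag{6}$$
If $\Sigma>0$, this is the Riccati equation of the pair $(A,B)$ with control weight $\Sigma^{-1}$. It then has exactly one positive definite solution, denoted $P_\Delta$.

### 3.1. The exact local margin

**Definition 1.** The *multipliers* of a plant are the eigenvalues of the derivative of the map $P_i\mapsto P_{i+1}$ at $P_\Delta$.

The numerical range of $\Delta$ is $\mathcal W=\{v^*\Delta v:v\in\mathbb C^m,\ |v|=1\}$. It is also the numerical range of $\Delta^T$. The numerical radius is $w(\Delta)=\max_{\nu\in\mathcal W}|\nu|$.

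**Theorem 1.** *Let $\Sigma>0$. The nonzero multipliers of all linear plants together form a dense subset of*
$$\mathcal M=\bigcup_{\nu\in\mathcal W}\{\rho\in\mathbb C:|\rho+\nu|<|\nu|\}.$$
*Hence the supremum of their moduli is $2w(\Delta)$.*

*For arbitrary $\Delta$, the iteration (5) has a locally exponentially stable equilibrium on every linear plant if and only if $\Sigma>0$ and $w(\Delta)\le1/2$.*

**Proof.** Put $P=P_\Delta$, $K=B^TP$ and $A_c=A-BGK$. Differentiating (5), we find that the derivative $E\mapsto E'$ satisfies
$$A_c^TE'+E'A_c=EB\Delta^TK+K^T\Delta B^TE.$$
Thus $\rho\ne0$ is a multiplier exactly when some nonzero complex symmetric $E$ solves
$$H^TE+EH=0,\qquad H=A_c-\rho^{-1}B\Delta^TK.\tag{7}$$
By (5) at the equilibrium,
$$H^*P+PH=-Q-K^T\big(I+\rho^{-1}\Delta^T+\bar\rho^{-1}\Delta\big)K.$$
If $\rho\notin\mathcal M$, then $1+2\operatorname{Re}(\nu/\rho)\ge0$ for every $\nu\in\mathcal W$, and the right-hand side is negative definite. Then $H$ is Hurwitz, and (7) forces $E=0$.

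Conversely, let $\rho\in\mathcal M$. Choose a unit vector $v$ such that $\nu=v^*\Delta^Tv$ satisfies $1+2\operatorname{Re}(\nu/\rho)<0$. Let $J$ be the planar rotation by a right angle, and set
$$B_1^T=\sqrt2\,[\operatorname{Re}v\ \ \operatorname{Im}v],\qquad A_1=\theta J-\tfrac12(\varepsilon I+B_1B_1^T).$$
The unit eigenvector $(1,j)^T/\sqrt2$ of $J$ is mapped to $v$ by $B_1^T$. By first-order perturbation of a simple eigenvalue, $A_1-\rho^{-1}B_1\Delta^TB_1^T$ has an eigenvalue $\lambda$ with
$$\operatorname{Re}\lambda\to-\tfrac12(\varepsilon+1)-\operatorname{Re}(\nu/\rho)\quad\text{as }\theta\to\infty.$$
Fix $\varepsilon>0$ small and $\theta$ large, so that $\operatorname{Re}\lambda>0$. Define
$$A_c=\operatorname{diag}\big(A_1,\,-(\operatorname{Re}\lambda)I+(\operatorname{Im}\lambda)J\big),\quad B=\begin{bmatrix}B_1\\0\end{bmatrix},\quad Q=\operatorname{diag}\big(\varepsilon I,\,2(\operatorname{Re}\lambda)I\big),$$
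and $A=A_c+BGB^T$. Then $P=I$ solves (6), and $H$ has both eigenvalues $\lambda$ and $-\lambda$. If $p,q$ are corresponding eigenvectors of $H^T$, then $E=pq^T+qp^T\ne0$ solves (7).

This pair $(A,B)$ is stabilizable, and an arbitrarily small perturbation makes it controllable. The stabilizing solution of (6) and the multipliers depend continuously on the pair. This proves density.

Every $\rho\in\mathcal M$ has $|\rho|<2w(\Delta)$, and this bound is approached when $\Delta\neq0$. The stability criterion follows when $\Sigma>0$. Otherwise choose a real $e\ne0$ with $e^T\Sigma e\le0$. For the first-order plant $A=Q=1$, $B=e^T$, Eq. (6) has no positive solution. □

### 3.2. Convergence from every stabilizing gain

Kleinman's proof rests on the inequality $P_{i+1}\le P_i$, which need not hold when $\Delta\ne0$. We use instead the $H_2$ cost of $K_i$ in the auxiliary regulator problem behind (6). The estimates use Kalman's return difference identity and, as in Wilson (1969), view the Newton iteration in the frequency domain.

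Let $\|\Delta\|\le1/15$. By Lemma 1, all gains are stabilizing if $K_0$ is. For $i\ge1$ put $D_i=K_i-K_{i-1}$ and $\hat A_i=A-B\Sigma K_i$. Rewriting (5) at steps $i-1$ and $i$ gives
$$-\hat A_i^TP_{i-1}-P_{i-1}\hat A_i=Q+K_i^T\Sigma K_i+K_i^T\Delta D_i+D_i^T\Delta^TK_i+D_i^TD_i,\tag{8}$$
$$-\hat A_i^TP_i-P_i\hat A_i=Q+K_i^T\Sigma K_i+K_i^T\Delta D_{i+1}+D_{i+1}^T\Delta^TK_i.\tag{9}$$
The right-hand side of (8) is at least $Q+K_i^T(\Sigma-\Delta\Delta^T)K_i>0$, so $\hat A_i$ is Hurwitz. Define the stable transfer matrices
$$F_i=(sI-\hat A_i)^{-1}B,\quad S_i=K_iF_i,\quad N_i=\Delta^TS_i,\quad U_i=D_iF_i,\quad Y_i=D_{i+1}F_i.$$
We use the inner product
$$\langle X,Y\rangle=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\operatorname{tr}X(j\omega)^*Y(j\omega)\,d\omega$$
and its norm $\|\cdot\|_2$. We also write $\|X\|_\infty=\sup_\omega\|X(j\omega)\|$. The auxiliary cost is
$$J_i=\langle F_i,QF_i\rangle+\langle S_i,\Sigma S_i\rangle\ge0.$$
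Two technical results are needed.

**Lemma 2.** *For all $i\ge1$, $\|N_i\|_\infty\le0.155$ and $\|Y_i\|_2\le\frac43\|U_i\|_2$.*

**Lemma 3.** *If $J_i$ is bounded and $\|U_i\|_2\to0$, then $P_i\to P_\Delta$.*

**Theorem 2 (Global margin).** *If $\|\Delta\|\le1/15$, then $P_i\to P_\Delta$ for every linear plant and every stabilizing $K_0$. If $P^*$ is the optimal cost matrix of the true plant, then*
$$P^*\le P_\Delta\le\Big(1+\frac{\|\Delta\|^2}{1-2\|\Delta\|}\Big)P^*.\tag{10}$$

**Proof.** Write $U=U_{i+1}$. Parseval's identity, applied to (9) at step $i$ and to (8) at step $i+1$, gives two expressions for the same number:
$$\operatorname{tr}B^TP_iB=J_i+2\langle N_i,Y_i\rangle=J_{i+1}+2\langle N_{i+1},U\rangle+\|U\|_2^2.$$
The resolvent identity gives $F_{i+1}=F_i(I-\Sigma U)$. Therefore
$$Y_i-U=Y_i\Sigma U,\qquad N_{i+1}=N_i-N_i\Sigma U+\Delta^TU.$$
On substitution the first-order terms cancel, leaving
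$$J_{i+1}-J_i=-\langle U,\Sigma U\rangle+2\langle N_i\Sigma U,U\rangle+2\langle N_i,Y_i\Sigma U\rangle.\tag{11}$$

Put $u_i=\|U_i\|_2$. We have $\frac{13}{15}I\le\Sigma\le\frac{17}{15}I$, so Lemma 2 gives $2\|N_i\|_\infty\|\Sigma\|\le0.36$. Also,
$$|\langle N_i,Y_i\Sigma U\rangle|\le\|N_i\|_\infty\|Y_i\|_2\|\Sigma U\|_2.$$
Thus (11) and Lemma 2 yield
$$J_{i+1}-J_i\le-0.5u_{i+1}^2+0.48u_iu_{i+1},$$
and hence
$$J_{i+1}+0.24u_{i+1}^2\le J_i+0.24u_i^2-0.02u_{i+1}^2.$$
It follows that $J_i$ is bounded and $u_i\to0$, so Lemma 3 applies.

Finally, $P^*$ and $P_\Delta$ are the optimal cost matrices of $(A,B)$ with control weights $(GG^T)^{-1}$ and $\Sigma^{-1}$, respectively. Since $GG^T=\Sigma+\Delta\Delta^T$, we have $\Sigma\le GG^T\le\kappa\Sigma$, where $\kappa$ is the factor in (10). Comparing the two cost functionals proves (10). □

**Remark 1.** The supremum of the bounds on $\|\Delta\|$ that ensure global convergence on all linear plants therefore lies between $1/15$ and $1/2$. We have not determined its exact value.

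## 4. Absence of a margin for nonlinear plants

### 4.1. Cycles for polynomial plants

We follow the converse approach of Nevistić and Primbs (1996), in which the plant is built from a prescribed cost function. Here three cost functions are prescribed at once.

Identify the state with $z=x_1+jx_2$. Fix $\Delta\ne0$ and a nonreal number $\rho$. Choose a real unit vector $\alpha$ with $\Delta^T\alpha\ne0$. Because $\rho$ is not real, there is a real vector $\beta$ such that $c=\alpha+j\beta$ satisfies
$$\operatorname{Re}\big(\alpha^T\Delta c/\rho\big)=-1.\tag{12}$$
Take the input model $\hat g(z)u=|z|^2z\,c^Tu$. For $a,b\in\mathbb C$ define
$$\Psi_a(z)=|z|^2+\operatorname{Re}(az^2),\qquad \pi_a=-\tfrac12\hat g^T\nabla\Psi_a,\qquad k(b)=\alpha+\operatorname{Re}(bc).$$
Define $\theta_0,\gamma\in\mathbb R$ and $\theta_1,\theta_2\in\mathbb C$ by expanding the real quadratic polynomial
$$2k(\rho b)^TGk(b)-|k(b)|^2=\theta_0+\gamma|b|^2+2\operatorname{Re}(\theta_1b+\theta_2b^2).\tag{13}$$
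For $\varepsilon\ge0$, the drift and state cost are the polynomials
$$f=\rho^{-1}\big(\theta_1|z|^6z+\varepsilon\bar\theta_2z\bar z^6\big),\qquad Q=(1+\gamma\varepsilon^2)|z|^8-2\varepsilon|z|^2\operatorname{Re}\big(\rho^{-1}\bar\theta_2\bar z^6\big).\tag{14}$$

**Lemma 4.** *Along $\dot z=f+\hat gG\pi_a$,*
$$\dot\Psi_{\rho a}+Q+|\pi_a|^2=\gamma(\varepsilon^2-|a|^2)|z|^8+2|z|^4\operatorname{Re}\big(\bar\theta_2(\varepsilon a-\bar a^2)\bar z^4\big).\tag{15}$$

Damping is the usual remedy for an oscillating iteration. We therefore allow the update
$$\mu^{(i+1)}=(1-\eta)\mu^{(i)}-\tfrac\eta2\hat g^T\nabla V^{(i)},\qquad0<\eta\le1,\tag{16}$$
which is (3) when $\eta=1$.

**Theorem 3.** *For every $\Delta\ne0$ and every $\eta\in(0,1]$ there is a second-order plant with polynomial $f,\hat g,Q$, and with $Q$ positive definite, on which the iteration (2), (16) has an orbit of least period three. The three policies are globally asymptotically stabilizing, and their costs are distinct positive definite quadratic forms.*

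**Proof.** Let $\zeta=e^{2\pi j/3}$ and $\rho=1+(\zeta-1)/\eta$. Take $\varepsilon>0$ so small that $Q$ in (14) is positive definite and $|\rho|\varepsilon<1$.

For $a\in\{\varepsilon,\varepsilon\zeta,\varepsilon\zeta^2\}$ we have $|a|=\varepsilon$ and $\bar a^2=\varepsilon a$, so the right-hand side of (15) vanishes. The form $\Psi_{\rho a}$ is positive definite. Hence $\pi_a$ is globally asymptotically stabilizing, and integration of (15) shows that its cost is $\Psi_{\rho a}$.

Since $\pi_a$ is real-affine in $a$, the update (16) replaces $a$ by $(1-\eta+\eta\rho)a=\zeta a$. □

**Remark 2.** With $\hat g=g$, the costs generated by (2) and (3) are nonincreasing, so no cycle of distinct costs can occur.

### 4.2. One plant that is sensitive to every small gain error

The plant in Theorem 3 depends on $\Delta$, and its input function vanishes at the origin. The next example is fixed, has a constant input vector, and can be arbitrarily close to a linear plant.

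Write $\xi=(x_1,x_2)^T$, and let $\mathcal D$ be a closed disc in the open quadrant $x_1,x_2>0$. Let $h\ge0$ be any nonzero $C^\infty$ function supported in $\mathcal D$. Consider
$$\dot x_1=x_2,\qquad\dot x_2=u+x_3h(\xi),\qquad\dot x_3=-x_3,\qquad Q=|x|^2.\tag{17}$$
The input model is $\hat g=g/G$, where $G=1+\delta$ and $-1/2<\delta<1$.

Let $P$ and $K$ be the equilibrium matrix and gain of (5) for the double integrator in (17) with this error. We start from $\mu^{(0)}=-K\xi$. This describes a controller that has finished adapting to the plant with $h=0$ and resumes adaptation when the nonlinearity appears. Let $\mathcal E=\{\xi:\xi^TP\xi<r\}$ be any ellipse of this form containing $\mathcal D$.

**Theorem 4.** *All policies generated by (2) and (3) are smooth and globally asymptotically stabilizing. Let $m_i(\xi)=\partial_3\mu^{(i)}(\xi,0)$. If $\delta=0$, then $m_i=m_1$ for all $i\ge1$. If $\delta\ne0$, then*
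$$\limsup_{i\to\infty}\Big(\sup_{\mathcal E}|m_i|\Big)^{1/i}=\infty.\tag{18}$$

The proof adapts Hadamard's argument for the ill-posedness of elliptic Cauchy problems. It uses the following fact: if a linear differential operator is elliptic and has real-analytic coefficients, then every distributional solution of its homogeneous equation is real-analytic (Hörmander, 1983, Theorem 8.6.1).

**Proof.** The initial policy is globally asymptotically and locally exponentially stabilizing, because $h$ is bounded and $x_3$ decays. A smooth policy with these properties has a smooth cost, by differentiation under the integral in (1).

Along (17) we have $\big|\frac d{dt}|x|^2\big|\le C(|x|^2+u^2)$, so that cost is at least $|x|^2/C$. Lemma 1 then shows that the next policy has the same properties. The first claim follows by induction.

The plane $x_3=0$ is invariant. On it, $\mu^{(i)}=-K\xi$, $V^{(i)}=\xi^TP\xi$ and $\partial_2V^{(i)}=2GK\xi$ for all $i$. Put
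$$W_i=\partial_3V^{(i)}(\xi,0),\qquad X=x_2\partial_1-(K\xi)\partial_2.$$
Differentiating $\nabla V^{(i)}\cdot(f+g\mu^{(i)})+Q+(\mu^{(i)})^2=0$ with respect to $x_3$ at $x_3=0$ gives
$$(X-1)W_i+2K\xi\,(\delta m_i+Gh)=0,\qquad m_0=0,\qquad m_{i+1}=-\frac{\partial_2W_i}{2G}.\tag{19}$$
If $\xi(t)$ is the flow of $X$, then
$$W_i(\xi(0))=\int_0^\infty2e^{-t}K\xi(t)\,(\delta m_i+Gh)(\xi(t))\,dt.\tag{20}$$
For $\delta=0$ this does not depend on $i$, as claimed.

Let $\delta\ne0$, and suppose that (18) fails. Then $|m_i|\le C'\Lambda^i$ on $\mathcal E$ for some $C'$ and some $\Lambda\ge1$. Since $\mathcal E$ is forward invariant, (20) gives a bound of the same form for $W_i$. For $|s|<1/\Lambda$, the series $Z_s=\sum_{i\ge0}s^iW_i$ therefore converges uniformly on $\mathcal E$. By (19), it satisfies
$$\big[x_2\partial_1-(1+s\delta/G)(K\xi)\partial_2-1\big]Z_s=0\tag{21}$$
in the sense of distributions on the connected open set
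$$\mathcal O=\big(\mathcal E\cap\{x_1,x_2>0\}\big)\setminus\mathcal D.$$

Both entries of $K$ are positive, since $K$ stabilizes the double integrator. Thus $x_2$ and $K\xi$ are positive on $\mathcal O$. For nonreal $s$, Eq. (21) is consequently elliptic, and $Z_s$ is real-analytic on $\mathcal O$.

By induction in (19) and (20), every $W_i$ vanishes on a fixed small invariant ellipse around the origin that does not meet $\mathcal D$. This ellipse meets $\mathcal O$, so $Z_s=0$ on all of $\mathcal O$. Letting $s\to0$ through nonreal values gives $W_0=0$ on $\mathcal O$.

Now take a point where $h>0$ and follow the flow of $X$ backward. The backward trajectory is unbounded, so it leaves $\mathcal D$ and passes through a point of $\mathcal O$. At that point, the integrand in (20) with $i=0$ is nonnegative and not identically zero. Hence $W_0>0$ there, a contradiction. □

**Remark 3.** Theorem 4 rules out $C^1$ convergence of the policies, and any uniform Lipschitz bound, on a neighborhood of $\mathcal E\times\{0\}$. Unlike Theorem 3, it makes no claim about their uniform convergence.

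## 5. Consequences for the Actor/Critic structure

In the online algorithm the Critic is a linear combination of activation functions $\phi_1,\dots,\phi_L$. Its weights minimize the squared residual of (2), and the Actor is then obtained from (3). We assume that the $\phi_l$ are smooth, vanish at the origin, and are linearly independent on the unit disc. We also assume that their span contains $x_1^2$, $x_1x_2$ and $x_2^2$. Both networks simulated by Vrabie and Lewis (2009) have these properties.

**Corollary 1.** *For every such network, every $T>0$ and every $\Delta\ne0$:*

i. *The cycle of Theorem 3 is a cycle of the neural network algorithm, for any choice of samples that makes the least-squares solution unique.*

ii. *Take the plant (14) with $\varepsilon=0$ and any nonreal $\rho$, and integrate the squared residual over the unit disc. The weights of $|z|^2$ are a fixed point of the weight iteration, and the Jacobian there has the eigenvalue $\rho$. In particular, this fixed point is unstable if $|\rho|>1$.*

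**Proof.** Each cost in the cycle lies in the span of the network and has zero residual. This proves (i).

For (ii), Eq. (15) shows that the cost of $\pi_0$ is $\Psi_0=|z|^2$. The unit disc is therefore invariant and is attracted to the origin. If a function $\phi$ in the span satisfies $\phi(x(T))=\phi(x(0))$ on the disc, iteration gives $\phi\equiv\phi(0)=0$ there. Thus the Gram matrix of the least-squares problem is invertible, and the weight map is smooth near $\Psi_0$.

By (15), the residual of $\Psi_{\rho a}$ under $\pi_a$ is $O(|a|^2)$. The weight map therefore sends $\Psi_a$ to $\Psi_{\rho a}+O(|a|^2)$, which proves the claim. □

Thus every nonreal number occurs as an eigenvalue for some nonlinear plant, however small $\Delta\neq0$ is. For linear plants, Theorem 1 confines the multipliers to $|\rho|<2w(\Delta)$. The nonlinear plants do not depend on the network or on $T$, so neither more neurons nor faster sampling removes the failure.

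**Remark 4.** The instability in (ii) does not require a degenerate linearization. For a given network and $T$, add $-\sigma z$ to $f$ and $2\sigma|z|^2$ to $Q$, with $\sigma>0$ small. The fixed point is unchanged, and its closed loop becomes exponentially stable. An eigenvalue outside the unit disc stays outside by continuity.

## 6. Examples

In both examples $m=1$, $\Delta=\delta$ and $G=1+\delta$.

### 6.1. Example 1

For $\dot x=ax+Gu$ with $a>0$ and state cost $qx^2$, Eq. (5) becomes
$$K_{i+1}=\frac{q+K_i^2}{2(GK_i-a)}.$$
In the limiting case $q=0$, the variable $y_i=a/(GK_i)$ satisfies
$$y_{i+1}=2(1+\delta)\,y_i(1-y_i).$$
This is the logistic map (May, 1976), and the gain is stabilizing exactly when $0<y_i<1$. Its classical thresholds are the margins found above:

- The positive fixed point appears at $\delta=-1/2$.
- It is superstable at $\delta=0$, which is Kleinman's quadratic convergence.
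- Period doubling begins at $\delta=1/2$.
- The map is fully chaotic at $\delta=1$, and beyond that value it produces destabilizing gains.

### 6.2. Example 2

Let $0<|\delta|\le1/2$, $\eta=1$ and $\alpha=1$. The plant of Theorem 3 is then $\dot z=f+Gc|z|^2z\,u$, with
$$c=1+j\beta,\qquad\beta=\frac{\delta-2}{\sqrt3\,\delta},\qquad\chi=\tfrac14(2G\bar\zeta-1)\bar\zeta\bar c^2,$$
$$f=(G+\delta\bar\zeta)c|z|^6z+\varepsilon\chi z\bar z^6,\qquad Q=\Big(1-\tfrac12(G+1)|c|^2\varepsilon^2\Big)|z|^8-2\varepsilon|z|^2\operatorname{Re}(\chi\bar z^6).$$

We check that its optimal cost is $C^1$, as Vrabie and Lewis (2009) require. Write $f=|z|^6z\varphi$ and $Q=|z|^8q$. For $V=|z|^2v(\arg z)$, the Hamilton–Jacobi–Bellman equation is
$$2v\operatorname{Re}\varphi+v'\operatorname{Im}\varphi+q-G^2(v+\beta v'/2)^2=0.$$
At $\varepsilon=0$ it has the positive constant solution $v=(\delta+\ell)/G^2$, where $\ell=\sqrt{\delta^2+G^2}$. The linearization at this solution is
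$$\tilde v\mapsto-2\ell\,\tilde v+\frac1{\sqrt3}\Big(\frac{2G(2-\delta)}{1+\ell}+1-2\delta\Big)\tilde v'.$$
Both coefficients are nonzero, so this map is invertible from periodic $C^1$ functions to periodic continuous functions. The implicit function theorem gives a positive periodic solution for small $\varepsilon$. Completing the square identifies the resulting $C^1$ function $V$ as the optimal cost.

## 7. Conclusions

We have examined how accurately the input dynamics must be known in the partially model-free algorithm of Vrabie and Lewis. The Lyapunov guarantee of closed-loop stability tolerates multiplicative errors up to norm one, and this is sharp. On controllable linear plants, local convergence is governed exactly by the numerical radius of the error, provided $\Sigma>0$, and global convergence holds for $\|\Delta\|\le1/15$. On nonlinear plants, every nonzero error can produce a permanent oscillation, even with an exact Critic and a damped Actor. A convergence theorem for general nonlinear plants therefore cannot replace exact knowledge of $g$ by any fixed relative accuracy.

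## Appendix

**Proof of Lemma 1.** (i) Put $k=\frac12\hat g^T\nabla V^{(i)}$ and $\mu=\mu^{(i)}$. We have $\nabla V^{(i)}\cdot(f+g\mu)=-Q-|\mu|^2$. Under the input $-k$, therefore,
$$\dot V^{(i)}=-Q-|\mu|^2-2k^TG(k+\mu)=-Q-|\mu+G^Tk|^2-k^T(I-\Delta\Delta^T)k\le-Q.$$

(ii) Let $M=(g-\hat g)(g-\hat g)^T-\hat g\hat g^T$. By the factorization lemma of Douglas (1966), $M\le0$ is equivalent to $g-\hat g=\hat g\Delta$ for some $\|\Delta\|\le1$. Hence $M$ has a positive eigenvalue. For $p>0$ set
$$A=\tfrac p2\big(gg^T+g\hat g^T-\hat gg^T\big)-\tfrac1{2p}I.$$
Then $pI$ solves the Riccati equation of the true plant, so the optimal cost is $p|x|^2$. The update produces the closed-loop matrix $A-pg\hat g^T=\frac p2M-\frac1{2p}I$, which is unstable for large $p$. □

**Proof of Lemma 2.** For any symmetric $P$, on the imaginary axis,
$$F_i^*(-\hat A_i^TP-P\hat A_i)F_i=B^TPF_i+F_i^*PB.$$
Apply this to (8), and to the difference of (9) and (8). Omitting the index $i$, we obtain
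$$S+S^*=F^*QF+S^*\Sigma S+N^*U+U^*N+U^*U,\tag{22}$$
$$Y+Y^*=N^*(Y-U)+(Y-U)^*N-U^*U.\tag{23}$$

Put $d=1/15$. For a unit vector $v$, let $a=|Sv|$ and $b=|Uv|$. Then (22) gives
$$(1-2d)a^2-2(1+db)a+b^2\le0.$$
Since $b^2-2dab\ge-d^2a^2$, it follows that $a\le2/(1-2d-d^2)$. Thus $\|N\|_\infty\le15/97<0.155$. The discriminant of the quadratic in $a$ must also be nonnegative, which gives $b\le1/(\sqrt{1-2d}-d)$. Thus $\|U\|_\infty<1.16$.

The function $\operatorname{tr}Y(s)^2$ is analytic in the closed right half-plane and is $O(|s|^{-2})$. Its integral along the imaginary axis is therefore zero, so $\|Y+Y^*\|_2=\sqrt2\|Y\|_2$. Now (23) gives
$$\sqrt2\|Y\|_2\le0.31\big(\|Y\|_2+\|U\|_2\big)+1.16\|U\|_2.$$
The claim follows because $1.47/(\sqrt2-0.31)<4/3$. □

**Proof of Lemma 3.** Let $X_i$ solve $\hat A_iX_i+X_i\hat A_i^T+BB^T=0$. It is positive definite by controllability, and
$$J_i=\operatorname{tr}QX_i+\operatorname{tr}\Sigma K_iX_iK_i^T,\qquad\|U_i\|_2^2=\operatorname{tr}D_iX_iD_i^T.$$
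Thus $X_i$ and $K_iX_i^{1/2}$ are bounded. Any limit point $(X,Z)$ of this pair satisfies
$$AX+XA^T-B\Sigma ZX^{1/2}-X^{1/2}Z^T\Sigma B^T+BB^T=0.$$
Suppose $Xv=0$. Multiplying by $v^T$ and $v$ gives $B^Tv=0$. Multiplying by $v$ alone then gives $XA^Tv=0$. So $\ker X$ is an $A^T$-invariant subspace of $\ker B^T$, and it is zero by controllability.

The matrices $X_i$ are therefore uniformly positive definite. Consequently $K_i$ is bounded and $D_i\to0$.

Let $(K,X)$ be a limit point of $(K_i,X_i)$, and put $\hat A=A-B\Sigma K$. Then $\hat AX+X\hat A^T+BB^T=0$ with $X>0$, so $\hat A$ is Hurwitz by controllability. Along the same subsequence, (8) shows that $P_{i-1}$ converges to the solution $P>0$ of
$$\hat A^TP+P\hat A+Q+K^T\Sigma K=0,$$
and $K=B^TP$. Hence $P$ solves (6), so $P=P_\Delta$. Every subsequence has a further subsequence of this kind, and thus $P_i\to P_\Delta$. □

**Proof of Lemma 4.** Let $z\ne0$ and $b=az^2/|z|^2$. The derivative of $\Psi_a$ along $\dot z=z\psi$ is $2|z|^2\operatorname{Re}((1+b)\psi)$. In particular, $\pi_a=-|z|^4k(b)$. Write
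$$f=|z|^6z\varphi,\qquad\varphi=\rho^{-1}\big(\theta_1+\varepsilon\bar\theta_2\bar z^6/|z|^6\big).$$
Expansion of (13) gives $\theta_0=2\alpha^TG\alpha-1$ and $\theta_1=\rho c^TG\alpha+\alpha^T\Delta c$. By (12), $\theta_0-2\operatorname{Re}(\theta_1/\rho)=1$, and therefore
$$Q=|z|^8\big(\theta_0+\gamma\varepsilon^2-2\operatorname{Re}\varphi\big).$$
The closed loop is $\dot z=|z|^6z\,(\varphi-c^TGk(b))$. The left-hand side of (15), divided by $|z|^8$, thus equals
$$\theta_0+\gamma\varepsilon^2+2\operatorname{Re}(\rho b\varphi)-2k(\rho b)^TGk(b)+|k(b)|^2.$$
Substitute (13), and use
$$\rho b\varphi=\theta_1b+\varepsilon a\bar\theta_2\bar z^4/|z|^4,\qquad\operatorname{Re}(\theta_2b^2)=\operatorname{Re}\big(\bar\theta_2\bar a^2\bar z^4/|z|^4\big).$$
This gives (15), which also holds trivially at $z=0$. □
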